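# Coverability: Tight Bounds for LTL and Undecidability for Visibly Pushdown Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language is coverable with branching $k$ if some reactive system that receives one of $k$ inputs in each step can output all of its words. Chatterjee and Piterman introduced this problem and placed it in NP for deterministic finite automata. We show that it is undecidable for deterministic visibly pushdown languages, already with branching 2 and no correctness specification. Moreover, one such language is coverable, but by no computable system. We also settle the complexity for regular languages. The problem is NP-complete for deterministic automata, EXPTIME-complete for nondeterministic automata, NEXPTIME-complete for invariant formulas, and 2EXPTIME-complete for LTL. The LTL bound persists when the system must also satisfy an LTL specification, provided that neither formula mentions the $k$-valued input. The undecidability, NP-hardness and NEXPTIME-hardness results share one cause: the rounding errors made in dividing tree nodes among outputs can carry out arbitrary computations.

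## 1 Introduction

*Realizability and coverability.* Realizability asks for a system all of whose behaviors are allowed [PR89]. Chatterjee and Piterman [CP18] proposed the dual requirement, that all behaviors in a given language be present. A system with $k$ possible inputs per step is a labeled $k$-ary tree. It *covers* a language if every word of the language labels a path from the root.

They characterized coverability of a deterministic finite automaton by integer weights on its states, and obtained membership in NP. They gave no lower bound. For temporal logic, which motivates the problem, their result yields only a 2NEXPTIME procedure. With a correctness specification they obtained a sufficient condition. They asked about richer specifications and about the memory that a system needs.

*Motivating example 1.* Let $k=2$, and consider the prefixes of $aa$, $ab$, $ac$ and $ba$. There are two words of length one and four of length two, so a binary tree seems to have room for them. However, $a$ has three continuations. It needs one and a half nodes on the first level, and so takes two. This leaves no node for $b$. Coverability depends on such rounding, and counting words does not decide it.

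*Motivating example 2.* In the biological application [KPS+13] that motivates [CP18], one experimental condition can have several outcomes. A model must produce all observed outcomes and no others. The variation comes from a scheduler, which the observations do not mention. This suggests two kinds of input: a visible one, which the requirements may mention, and a hidden one, which only supplies branching.

*Coverability vs games.* Realizability reduces to two-player games. Safety games on finite graphs are solvable in linear time. Games on pushdown graphs are decidable, and have winning strategies implemented by pushdown machines [Wal01]. In [CP18] it is argued informally that games do not suit coverability. Our results make this precise.

*Our results.* We prove the following classification. The upper bounds hold for every $k$, given in binary. The lower bounds hold for $k=2$, without visible inputs and without a specification.

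| Language to be covered | Complexity | Proved in |
|---|---|---|
| deterministic finite automaton | NP-complete | Theorem 4 |
| nondeterministic finite automaton | EXPTIME-complete | Theorems 1 and 3 |
| invariant formula $\theta\wedge\mathsf G\rho$ | NEXPTIME-complete | Corollary 1 |
| LTL formula | 2EXPTIME-complete | Theorems 2 and 3 |
| deterministic visibly pushdown automaton | $\Pi^0_1$-complete | Theorem 5 |

The last row is our main result. It rules out any computable reduction to pushdown games. Theorem 6 adds that a coverable visibly pushdown language may have no computable covering system at all.

On the positive side, Theorem 2 solves the setting of the second example. Given LTL formulas for the required and the allowed behaviors, neither mentioning the hidden input, we construct a system in doubly exponential time whenever one exists. We do not treat specifications that read the hidden input, which [CP18, Section 4] also allows.

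*Rounding vs computation.* Our starting point, Lemma 1, is the weight argument of [CP18], extended to visible inputs and infinite automata. The reverse inequality defines the approximate eigenvectors of constrained coding [ACH83]. Other monotone integer systems are known to be NP-hard [Lag85, ER08], by reductions from Diophantine approximation. Holroyd, Levine and Winkler [HLW19] build monotone, eventually linear-plus-periodic functions from adders and rounding dividers, and Lemma 3 is in the same spirit. Keeping a value together with its complement is the standard dual-rail technique, and simulating machines by arithmetic on residues goes back to Conway [Con72].

The difficulty in our setting is that weights can be neither subtracted nor combined by a conditional. We place the computation in small deviations from a large, exactly known weight, and arrange for that weight to cancel. The coverage problems of [CdAM08, KS26] concern a finite set of goals pursued by one or several agents, and are different from ours.

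## 2 Background

**Systems.** Fix finite nonempty sets $\Sigma$ of outputs, $I$ of visible inputs, and $\Upsilon$ of hidden inputs. Let $k=|\Upsilon|$ and $\Gamma=I\times\Sigma$. A *system* is a map $\tau:(I\times\Upsilon)^+\to\Sigma$. On input $x=(i_1,v_1)(i_2,v_2)\cdots$ it produces the word over $\Gamma$ whose $j$th letter is $(i_j,\tau(x|_j))$, where $x|_j$ is the prefix of length $j$.

We write $L(\tau)$ and $L^\omega(\tau)$ for the sets of finite and infinite words produced. By König's lemma, an infinite word is in $L^\omega(\tau)$ iff all its prefixes are in $L(\tau)$.

A nonempty prefix-closed language $L\subseteq\Gamma^*$ is *coverable* if $L\subseteq L(\tau)$ for some $\tau$. *Simple covering* is the case $|I|=1$, where we identify $\Gamma$ with $\Sigma$. This is the problem of [CP18, Section 3]. There the root has a label and letters are written on states. The two conventions are polynomially interreducible.

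**Automata.** All states of our automata are accepting and reachable. A deterministic automaton has a possibly infinite state set $Q$, an initial state $q_0$, and a partial transition function $\eta$. We write $L_q$ for the language read from $q$.

A deterministic *visibly pushdown* automaton [AM04] has finite control and three kinds of letters. A call pushes a symbol, a return reads and pops the top symbol, and an internal letter does not access the stack. We regard it as a deterministic automaton whose states are its configurations. It is *one-turn* if no call follows a return.

**Formulas.** For LTL, letters are valuations of propositions. We write $L(\varphi)$ for the set of models of $\varphi$, and $\mathrm{pref}(\varphi)$ for the set of their finite prefixes together with $\varepsilon$. Then $L(\varphi)\subseteq L^\omega(\tau)$ iff $\mathrm{pref}(\varphi)\subseteq L(\tau)$.

An *invariant formula* is $\theta\wedge\mathsf G\rho$, where $\theta$ is propositional and $\rho$ is a Boolean combination of formulas $p$ and $\mathsf Xp$ for propositions $p$.

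We use two standard facts. The language $\mathrm{pref}(\varphi)$ has a nondeterministic automaton with $2^{O(|\varphi|)}$ states [VW94]. The language $L(\varphi)$ has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities. The realizability game on that automaton is solvable, with positional strategies, in doubly exponential time [PR89, Pit07].

## 3 Covering and Realizing

**Definition 1.** Weight. *The weight $W(L)$ is the least $m\ge1$ such that $L\subseteq L(\tau_1)\cup\dots\cup L(\tau_m)$ for some systems $\tau_1,\dots,\tau_m$. It is $\infty$ if there is no such $m$.*

Thus $L$ is coverable iff $W(L)=1$. The weight is monotone under inclusion and subadditive under union. We abbreviate $W(L_q)$ to $W(q)$.

For a deterministic automaton and $w:Q\to\{1,2,\dots,\infty\}$, put
$$\Phi(w)(q)=\max\Big\{1,\ \max_{i\in I}\Big\lceil \frac1k\sum_{\sigma\in\Sigma}w\big(\eta(q,(i,\sigma))\big)\Big\rceil\Big\},$$
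where undefined transitions contribute $0$.

**Lemma 1.** *The function $W$ is the least $w$ with $w\ge\Phi(w)$. It is the limit of the increasing sequence $\Phi^n(1)$.*

*Proof.* Suppose that $m$ systems jointly cover $L_q$, and fix $i\in I$. Reading one letter $(i,v)$ leaves $km$ subtrees. Those whose first output is $\sigma$ jointly cover the language of $\eta(q,(i,\sigma))$, if this state is defined. Summing over $\sigma$ gives $W\ge\Phi(W)$.

Conversely, let $w\ge\Phi(w)$. We build a machine with states $(q,j)$, where $w(q)$ is finite and $1\le j\le w(q)$. For $q$ and $i$, let $T$ be the set of triples $(\sigma,q',j')$ with $q'=\eta(q,(i,\sigma))$ and $1\le j'\le w(q')$. Then $|T|\le k\,w(q)$.

If $T\ne\emptyset$, fix a surjection from $\{1,\dots,w(q)\}\times\Upsilon$ onto $T$. When it sends $(j,v)$ to $(\sigma,q',j')$, the machine in state $(q,j)$ answers $(i,v)$ with $\sigma$ and moves to $(q',j')$. If $T=\emptyset$, the machine is *released* and may behave arbitrarily.

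By induction on $|u|$, if $\eta(q,u)=q'$, then every $(q',j')$ is reached from some $(q,j)$ while producing $u$. So the $w(q)$ states $(q,j)$ jointly cover $L_q$, and $W\le w$.

Finally, $\Phi$ is monotone and commutes with limits of increasing sequences. This gives the last claim. ∎

In particular, $W(\eta(q_0,u))\le k^{|u|}W(q_0)$.

### 3.1 Upper Bounds

Determinization produces exponentially many states, so the estimate just given allows doubly exponential weights. Subadditivity shows that they do not occur.

**Theorem 1.** *Coverability for nondeterministic finite automata is in EXPTIME. If an $n$-state automaton has a coverable language, then all weights in its subset automaton are at most $nk^{n-1}$.*

*Proof.* Suppose that the language $L$ is coverable. Each state $s$ is reached by a word $u$ of length less than $n$, and $L_s\subseteq u^{-1}L$. Hence $W(L_s)\le k^{n-1}$. The language of a set of states is a union of at most $n$ such languages, which proves the bound.

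To decide coverability, iterate $\Phi$ from $1$ on the subset automaton. Reject if a value exceeds $nk^{n-1}$. Otherwise the iteration stabilizes within $2^n nk^{n-1}$ rounds. Accept iff the initial state then has value $1$. ∎

**Theorem 2.** *Given $k$ and LTL formulas $\varphi,\psi$ over the visible inputs and the outputs, one can decide in doubly exponential time whether some system satisfies*
$$L(\varphi)\subseteq L^\omega(\tau)\subseteq L(\psi).$$
*If so, one can construct such a system with doubly exponentially many states in the same time.*

*Proof.* Let $L=\mathrm{pref}(\varphi)$. We claim that a system exists iff the following conditions hold.

- (a) $W(L)=1$.
- (b) Every infinite word whose prefixes all lie in $L$ satisfies $\psi$.
- (c) Whenever $u\in L$, $i\in I$, and no word $u(i,\sigma)$ is in $L$, there is a $\sigma$ such that the residual of $L(\psi)$ after $u(i,\sigma)$ is realizable.

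Suppose that $\tau$ is a solution. It covers $L$, which gives (a), and König's lemma gives (b). For (c), take an input on which $\tau$ produces $u$. Continue with $i$, and fix all further hidden inputs to one value. The remaining behavior of $\tau$ supplies $\sigma$ and realizes the residual.

Conversely, run the machine of Lemma 1 with $w=W$. It covers $L$, and its computation stays in $L$ until it is released. On release, output the letter given by (c) and then follow a strategy realizing the residual. Computations that are released satisfy $\psi$ by construction. The others satisfy it by (b).

Theorem 1, applied to an exponential automaton for $L$, decides (a) and bounds all weights doubly exponentially. To check (b) and (c), solve the game on the parity automaton for $\psi$, and inspect its product with the subset automaton for $L$. The system stores a state $(q,j)$, or the fact that it was released, together with a state of the parity automaton. ∎

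Doubly exponential size is necessary even for $\psi=\mathit{true}$. If an $m$-state system covers $L$, then its states jointly cover each residual of $L$, so all weights are at most $m$. Using an $n$-bit output counter, a formula of polynomial size can prescribe $2^n$ outputs, allow four choices in each of the next $2^n$ steps, and prescribe all later outputs. For $k=2$ its language is coverable and has a residual of weight $2^{2^n}$.

### 3.2 Lower Bounds from Games

Consider a game in which players Reach and Safe choose, in each round, moves $x,y\in\{0,1\}^m$ in this order. Reach wins if the sequence of completed rounds ever belongs to a given set $B$.

Deciding the winner is EXPTIME-hard when $m=1$ and $B$ is given by a nondeterministic finite automaton with final states. This is the usual simulation of alternating polynomial space [CKS81, Rei84]. Safe writes the configurations, Reach selects the universal transitions, and the automaton detects an incorrect symbol or a rejection. The problem is 2EXPTIME-hard when $B$ is given by an LTL formula on finite traces [DV15].

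**Theorem 3.** *Simple covering with $k=2$ is EXPTIME-hard for nondeterministic finite automata and 2EXPTIME-hard for LTL.*

*Proof.* Use the moves as letters, together with $!,\#,\$,\square,a,b$. Encode a round $(x,y)$ by $!\,\square^{m-1}x\,\square^m y$, and let $e(u)$ encode a sequence $u$ of rounds. Let $L_B$ consist of the finite prefixes of the words

- $e(u)\,!\,\square^{m-1}x\,\square^m\,\$\,\square^\omega$ and $e(u)\,\#\,\square^\omega$, for all $u$ and $x$;
- $e(u)\,\#\,a\,\square^\omega$ and $e(u)\,\#\,b\,\square^\omega$, for $u\in B$.

We apply Lemma 1 to the tree of words of $L_B$. The weight $f(u)$ after $e(u)\#$ is $2$ if $u\in B$, and $1$ otherwise. Nested halvings compose, since $\lceil\lceil t/2^j\rceil/2\rceil=\lceil t/2^{j+1}\rceil$. So the weights $V(u)$ after $e(u)$ are the least solution of
$$V(u)=\Big\lceil\tfrac12\Big(f(u)+\Big\lceil 2^{-m}\sum_x\Big\lceil 2^{-m-1}\Big(1+\sum_y V(u(x,y))\Big)\Big\rceil\Big\rceil\Big)\Big\rceil .$$
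On values in $\{1,2\}$, the right side equals $\max\{f(u),\max_x\min_yV(u(x,y))\}$. Its least fixed point is $2$ exactly where Reach wins. Hence $L_B$ is coverable iff Safe wins. Games in which Safe moves first are handled by exchanging the two halves of a round's encoding.

For $m=1$, an automaton for $B$ yields a polynomial-size automaton for $L_B$.

Now let $B$ be defined by a formula $\beta$. A polynomial-size LTL formula describes the format above, including the infinite sequences of rounds. Conjoin it with $\mathsf F(a\vee b)\to(!\wedge\beta')$. The translation $\beta'$ reads a proposition of Reach at offset $m$, and one of Safe at offset $2m+1$. It commutes with Boolean connectives, and
$$(\mathsf X\alpha)'=\mathsf X^{2m+2}(!\wedge\alpha'),\qquad(\alpha_1\mathsf U\alpha_2)'=(!\to\alpha_1')\,\mathsf U\,(!\wedge\alpha_2').$$
The prefixes of the models of this conjunction form $L_B$. ∎

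So the determinism used in the NP bound of [CP18] is necessary, unless NP equals EXPTIME.

## 4 Computing with Rounding

The previous reduction uses only small weights. It cannot show that coverability is harder than a game. We now use large weights. Throughout this section $|I|=1$ and, except in Proposition 1, $k=2$.

A *weight program* is a possibly infinite set of variables, each with one rule of a form listed below. We turn it into a deterministic automaton whose states are the variables. The transitions from a state carry the distinct letters $a_1,a_2,a_3$, in order.

| Rule | Transitions from $x$ lead to |
|---|---|
| $x=1$ | $x$ |
| $x=\lceil y/2\rceil$ | $y$ |
| $x=\lceil (y+z)/2\rceil$ | $y,z$ |
| $x=y+z$ | $x,y,z$ |

**Lemma 2.** *The weights of this automaton form the least assignment in $\{1,2,\dots,\infty\}$ in which every variable is at least the right side of its rule.*

*Proof.* These are the inequalities of Lemma 1. For the last rule, $2x\ge x+y+z$ is equivalent to $x\ge y+z$. ∎

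The third rule with $y=z$ is a *copy* rule. A positive constant $C$, or multiplication by $C$, takes $O(\log 2C)$ rules. The function $\lceil y/2^h\rceil$ takes $h$ rules.

Weight programs are monotone. We nevertheless make them simulate *signed programs*: straight-line programs over $\mathbb Z$ with the instructions
$$1,\qquad z+z',\qquad -z,\qquad \lceil z/2\rceil .$$
Signed programs can compute $\lfloor z/2\rfloor=-\lceil -z/2\rceil$ and $z\bmod2$. They can evaluate Boolean circuits, using $1-z$ for negation and $\lfloor(z+z')/2\rfloor$ for conjunction.

The *$U$-encoding* of integers $z_1,\dots,z_n$ is the list
$$U,\quad U+1,\quad U-1,\quad U+z_1,\quad U-z_1,\quad\dots,\quad U+z_n,\quad U-z_n.$$
We use it only when all its entries are positive.

**Lemma 3.** *From a signed program with $s$ instructions one can construct, in polynomial time, an acyclic weight program with the following property. For every $U$, it maps the $U$-encoding of the inputs to the $2^sU$-encoding of the outputs.*

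*Proof.* Each instruction is simulated by a stage that turns a $U$-encoding into a $2U$-encoding with one more value. Adding $U$ to every entry preserves the old values. The constant $1$ is already present, and negation exchanges two entries. For addition, use
$$2U\pm(z+z')=(U\pm z)+(U\pm z').$$
For halving, use
$$2U+\lceil z/2\rceil=\Big\lceil\frac{(U+z)+3U}{2}\Big\rceil,\qquad 2U-\lceil z/2\rceil=\Big\lceil\frac{(U-z)+(U-1)+2U}{2}\Big\rceil .$$
The second identity follows from $\lceil(-z-1)/2\rceil=-\lceil z/2\rceil$. All new entries are positive, because they are obtained from positive entries by sums and rounded-up halves. ∎

### 4.1 Coverability without a Stack

A cycle in a weight program can perform a search. Its value has to increase until its low-order bits form a satisfying assignment.

**Theorem 4.** *Simple covering for deterministic finite automata is NP-complete. It is NP-hard for $k=2$ and three output letters.*

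*Proof.* Membership is [CP18, Corollary 1].

For hardness, take a Boolean circuit with $n\ge2$ inputs and put $P=2^n$. For $x\ge1$, let $z=x\bmod P$. Let $b(x)=0$ if the bits of $z$ satisfy the circuit, and $b(x)=1$ otherwise. A signed program of polynomial length $s$ computes $b(x)$ from $z$.

Put $U=P(x+1)$. A weight program obtains the $U$-encoding of $z$ from $x$, since $U\pm1=Px+(P\pm1)$ and
$$U+z=P\Big\lceil\frac{(P-1)x}{P}\Big\rceil+x+P,\qquad U-z=P\Big\lceil\frac{x+1}{P}\Big\rceil+(P-1)x .$$
Lemma 3 then gives $2^sP(x+1)+b(x)$. Halving $s+n$ times gives
$$y=x+1+b(x).$$
Close the cycle with the rule
$$x=\Big\lceil\frac{(2P-1)y}{2P}\Big\rceil=y-\Big\lfloor\frac y{2P}\Big\rfloor .$$

All cycles of the program pass through $x$. By Lemma 2, $W(x)$ is therefore the least $x\ge1$ with $x\ge y-\lfloor y/2P\rfloor$. This inequality is equivalent to $y\ge2P(1+b(x))$, that is, to
$$x\ge(2P-1)(1+b(x)).$$

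If the circuit is satisfiable, one of the $P$ consecutive integers starting at $2P-1$ is a solution, so $W(x)\le3P-2$. Otherwise $W(x)=4P-2$. Take as initial state a variable computing $\lceil(x+P)/4P\rceil$. Since $P\ge4$, its weight is $1$ iff the circuit is satisfiable. ∎

**Corollary 1.** *Simple covering for invariant formulas is NEXPTIME-complete, and is NEXPTIME-hard for $k=2$.*

Appendix A gives the proof.

### 4.2 Coverability with a Stack

We now index variables by stack contents $u$, written with the top on the left. Rules are given by finitely many schemes. A scheme is either an ordinary rule among variables with the same index, or one of the copy rules
$$x(u)=y(\gamma u)\qquad\text{and}\qquad x(\gamma u)=y_\gamma(u).$$
In the first, the symbol $\gamma$ is fixed. In the second, the variable $y_\gamma$ may depend on the top symbol.

We label the two transitions of the first copy rule with two calls, and those of the second with two returns. The result is a deterministic visibly pushdown automaton over seven letters, and Lemma 2 applies to it.

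**The machine.** Fix disjoint, recursively inseparable, $\Sigma^0_1$-complete sets $A_0,A_1\subseteq\mathbb N$. For example, let $A_j$ consist of those $n$ for which the $n$th partial recursive function maps $n$ to $j$ [Rog67]. Fix a deterministic Turing machine with tape alphabet $\{0,1\}$ and blank $0$, which on input $1^n$ reaches the halting state $h_j$ iff $n\in A_j$. We add a further state, *dead*.

Represent a configuration by one bit per state and by numbers $\ell,r\ge0$ for the two halves of the tape. The scanned symbol is $a=r\bmod2$. Writing $b$ and moving is described by
$$\text{right: }(\ell,r)\mapsto(2\ell+b,\lfloor r/2\rfloor),\qquad\text{left: }(\ell,r)\mapsto\big(\lfloor\ell/2\rfloor,\ 2(r-a+b)+(\ell\bmod2)\big).$$

A signed program cannot choose between these two updates. The stack will make the choice. We use stack symbols $\triangleleft,\triangleright,\circ$ and a bottom symbol $\bot$, and define three signed programs.

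- $T_\circ$ replaces $r$ by $2r+1$ and changes nothing else.
- $T_\triangleleft$ and $T_\triangleright$ apply the left and the right update, respectively. If the machine has a transition from the current state and symbol that moves in that direction, they use its written symbol and next state. Otherwise they write $0$ and enter the dead state.

In each program the written symbol and the new state are Boolean functions of the old state and $a$. So these are indeed signed programs. Pad them to a common length $s\ge1$. Put $K=2^s$, and let $U_n=2K^n$.

Let $z(\bot)$ be the initial configuration with blank tape, and let $z(\gamma u)=T_\gamma(z(u))$. Write $|u|$ for the number of symbols above $\bot$. Let $H_j(u)$ be the bit of $z(u)$ for state $h_j$, and define
$$\beta_j(u)=\max\{H_j(vu)\mid v\in\{\triangleleft,\triangleright\}^*\}.$$
A wrong sequence of directions leads to the dead state, and the correct one follows the computation. Hence, for $u_n=\circ^n\bot$,
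$$\beta_j(u_n)=1\iff n\in A_j. \tag{1}$$

**Evaluation by popping.** Introduce a variable $E_i(u)$ for each entry of an encoding of a configuration. Its rule pops the top symbol $\gamma$.

- If $\gamma=\bot$, it continues with the $i$th entry of the $2$-encoding of $z(\bot)$, which is a positive constant.
- Otherwise it continues with the $i$th output of the program of Lemma 3 for $T_\gamma$. The inputs of that program are the variables $E_{i'}$ at the shorter stack.

By induction on $|u|$, the weights of the $E_i(u)$ form the $U_{|u|}$-encoding of $z(u)$. In particular, we have variables with weights $U_{|u|}$, $U_{|u|}-1$ and $U_{|u|}+H_j(u)$. Call the last one $F_j(u)$.

**Search by pushing.** For $j\in\{0,1\}$, add the rules
$$S_j(u)=\Big\lceil\frac{S_j(\triangleleft u)+S_j(\triangleright u)+2K\,F_j(u)}{4K}\Big\rceil. \tag{2}$$
The coefficients balance the large terms exactly. The ceiling then acts as a disjunction on what remains.

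**Lemma 4.** *The weight of $S_j(u)$ is $U_{|u|}+\beta_j(u)$.*

*Proof.* Substitute the claimed values into (2). Since $U_{|u|+1}=KU_{|u|}$, the right side becomes
$$U_{|u|}+\Big\lceil\frac{\beta_j(\triangleleft u)+\beta_j(\triangleright u)+2KH_j(u)}{4K}\Big\rceil .$$
The numerator is at most $2+2K\le4K$, and it is positive iff $\beta_j(u)=1$. So the claimed values are a solution, and they bound the weights from above.

For the lower bound, identify the variables with their weights. Let $\mu=\inf_uS_j(u)/U_{|u|}$, which is finite. By (2),
$$S_j(u)\ge\frac{2K\mu U_{|u|}+2KU_{|u|}}{4K}=\frac{\mu+1}{2}\,U_{|u|}.$$
Thus $\mu\ge(\mu+1)/2$, so $\mu\ge1$, and $S_j(u)\ge U_{|u|}$ for all $u$.

Now (2) makes this inequality strict at $u$ whenever $H_j(u)=1$, or whenever it is strict at $\triangleleft u$ or $\triangleright u$. By induction on the length of a witness $v$, it is strict whenever $\beta_j(u)=1$. Weights are integers, so the claim follows. ∎

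**Theorem 5.** *Simple covering for deterministic visibly pushdown automata is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard for $k=2$ and one-turn automata over seven letters.*

*Proof.* By Lemma 1, a language is not coverable iff $\Phi^t(1)(q_0)\ge2$ for some $t$. Each such value depends on finitely many configurations and is computable. This proves membership.

Given $n$, let the initial state compute $\lceil S_0(u_n)/U_n\rceil$ on the empty stack. Since $U_n$ is a power of two, this takes a finite chain of halvings followed by the pushes that create $u_n$. By Lemma 4 and (1), the initial weight is $1$ iff $n\notin A_0$. No rule reachable from a variable $E_i$ pushes, so the automaton is one-turn. ∎

A system has to divide its nodes among outputs before it knows where they will be needed. The next theorem turns this into a separation of $A_0$ from $A_1$.

**Theorem 6.** *There is a one-turn deterministic visibly pushdown language that is coverable with $k=2$, but is covered by no computable system with $k=2$.*

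*Proof.* Extend the program by the following rules, which are reached only at the stacks $u_n$:
$$X_0(u_n)=S_0(u_n)+(U_n-1),\qquad X_1(u_n)=S_1(u_n)+U_n,$$
$$Z(u_n)=\Big\lceil\frac{X_0(u_n)+X_1(u_n)}2\Big\rceil,\qquad V(u_n)=\Big\lceil\frac{V(\circ u_n)+K\,Z(u_n)}{2K}\Big\rceil .$$
Here $U_n-1$ and $U_n$ stand for the corresponding variables $E_i(u_n)$. The rule for $Z$ is a single rule of the third kind. The initial state computes $\lceil V(\bot)/4\rceil$.

By Lemma 4, the weights of $X_0(u_n)$ and $X_1(u_n)$ are
$$2U_n-1+\beta_0(u_n)\qquad\text{and}\qquad2U_n+\beta_1(u_n).$$
The sets $A_0,A_1$ are disjoint, so the sum of these weights is $4U_n-1$ or $4U_n$. In both cases $Z(u_n)$ has weight $2U_n$.

The values $V(u_n)=2U_n$ solve the rule for $V$. They are its least solution by the infimum argument of Lemma 4. Since $2U_0=4$, the initial weight is $1$, and the language is coverable.

Let $\tau$ be any covering system. For a word $w$, let $N(w)$ be the number of inputs of length $|w|$ on which $\tau$ produces $w$. Then $N(\varepsilon)=1$ and $\sum_\sigma N(w\sigma)=2N(w)$. For $w$ in the language, the subtrees at these inputs cover the residual, so
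$$N(w)\ge W(\eta(q_0,w)).$$

Call a state *exact* if twice its weight equals the sum of the weights of the targets of its transitions. If $w$ leads to an exact state and $N(w)$ equals its weight, then the same equality holds for every one-letter extension of $w$ in the language. Indeed, the lower bounds for these extensions already add up to $2N(w)$.

Sum and copy rules are always exact. The halvings in the initial chain and in the rules for $V$ are exact too, because they divide $4$ by $4$ and $4KU_n$ by $2K$. From $n$ we can compute a word $w_n$ that leads from the initial state to $Z(u_n)$ through these rules alone. By induction along this word, $N(w_n)=2U_n$. Therefore
$$N(w_na_1)+N(w_na_2)\le4U_n .$$

If $n\in A_0$, then $N(w_na_1)\ge2U_n$. If $n\in A_1$, then $N(w_na_2)\ge2U_n+1$, and so $N(w_na_1)<2U_n$. Thus the set
$$\{n\mid N(w_na_1)\ge2U_n\}$$
contains $A_0$ and is disjoint from $A_1$. It is computable from $\tau$, so $\tau$ is not computable. ∎

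Both theorems rely on unbounded weights. A uniform margin in the growth of the language bounds the weights and restores decidability.

**Proposition 1.** *Simple covering is decidable given $k$, a deterministic visibly pushdown automaton, and a number $d\ge1$ such that every word of its language has fewer than $k^d$ extensions by $d$ letters in the language.*

Appendix B gives the proof.

## 5 Conclusions and Future Work

For LTL, requiring behaviors as well as forbidding them does not increase the complexity of synthesis, as long as the formulas do not mention the input that supplies the branching. For deterministic automata and invariant formulas, coverability is complete for nondeterministic classes, whereas the corresponding games lie in the deterministic ones. With one visible stack, both decidability and the existence of computable solutions fail.

Our proofs leave the case of one counter open. With a single stack symbol, the construction of Section 4.2 iterates one signed program, such as $z\mapsto\lceil3z/2\rceil$, and searches its orbit for a pattern of parities. A decision procedure for that case would have to answer such Collatz-like questions. It would also be useful to find classes of finite automata, common in specifications, for which coverability is decidable in polynomial time.

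## A Proof of Corollary 1

*Proof.* The prefixes of an invariant formula are recognized by an exponential deterministic automaton. It remembers the last valuation, and states without an infinite continuation are removed. Theorem 4 gives membership in NEXPTIME.

For hardness we use succinct 3SAT, which is NEXPTIME-complete [PY86]. An instance has $n=2^m$ variables and $n$ clauses, and a circuit maps the index of a clause to its literals. We apply the reduction of Theorem 4 and describe its result succinctly.

The signed program consists of $n$ blocks that extract the bits of $z$, followed by $n$ blocks that evaluate the clauses and update a Boolean flag. All blocks have the same constant length. So the type and operands of an instruction are computable from its index in time polynomial in the instance.

A variable introduced by Lemma 3 is named by a stage, the index of a value, a sign, and one of constantly many auxiliary tags. The remaining parts of the weight program are constantly many chains of length $O(n)$. Each link of a chain is a halving, a doubling, or a doubling followed by an addition. Hence states have $O(m)$-bit names. From a name and a letter, a polynomial-size circuit $C$ computes whether the transition exists and what its target is.

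Use propositions for a letter in $\{a_1,a_2,a_3\}$, a state name, and all gates of $C$. The formula $\rho$ makes three assertions:

- the next gate values are those of $C$ on the current name and the next letter;
- this transition exists;
- the next name is its target.

Each transition corresponds to exactly one next valuation. The initial state has a halving rule, and hence a single transition. Let $\theta$ specify the valuation for that transition.

Every state has a successor. So the tree of words of $\mathrm{pref}(\theta\wedge\mathsf G\rho)$ is isomorphic to the tree of words of the automaton. By Lemma 1 they have the same weight, which is $1$ iff the instance is satisfiable. ∎

## B Proof of Proposition 1

*Proof.* Each iterate $w=\Phi^t(1)$ is bounded and satisfies
$$w(q)\le\Phi(w)(q)\le1+\frac1k\sum_\sigma w(\eta(q,\sigma)).$$
Unfold this inequality $d$ times. By the hypothesis,
$$\sup w\le d|\Sigma|^d+(1-k^{-d})\sup w .$$
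Thus all weights are at most $b=d|\Sigma|^dk^d$.

Consider pairs $(q,j)$, where $q$ is a configuration and $1\le j\le b$. Declare every $(q,1)$ derivable. Declare $(q,j)$ derivable if there are numbers $j_\sigma\le b$, one for each transition from $q$, such that all pairs $(\eta(q,\sigma),j_\sigma)$ are derivable and $\lceil\sum_\sigma j_\sigma/k\rceil\ge j$.

By Lemma 1 and the bound $b$, the pair $(q,j)$ is derivable iff $W(q)\ge j$. The derivation rules depend only on the control state, the top stack symbol and $j$. Derivability is therefore a reachability question for an alternating pushdown system, which is decidable [BEM97]. The language is coverable iff $(q_0,2)$ is not derivable. ∎
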